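# A Short Proof that Probabilistic Deterministic Automata Are Learnable from Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic Deterministic Finite Automata (PDFA) are a standard model for distributions over strings. The main theorem of Balle, Castro and Gavaldà (2014) is a PAC guarantee for learning them in one pass over a stream. Its proof relies on an earlier analysis of transition probability estimates, which is delicate because the bound may not depend on the length of the strings. We give a short, self-contained proof. The key step is to measure the divergence from the hypothesis to the target, where the length cancels exactly. This also lowers the cost of estimation from $\widetilde O(n^4|\Sigma|^4/\varepsilon^3)$ to $\widetilde O(n|\Sigma|/\varepsilon^2)$ examples. The algorithm needs one correction: its rule for discarding rare states makes the printed theorem fail on a two-state target. We replace that rule by a single counter and prove the theorem under its original hypotheses.

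## 1 Introduction

A learner in the data stream model sees each example once and keeps only a small summary of what it has seen. Balle, Castro and Gavaldà (2014), cited below as BCG, brought state-merging algorithms for PDFA into this model. Their learner first builds a transition graph, by comparing sketches of the suffixes observed at its states, and then estimates probabilities on that graph. Their Theorem 4.2 asserts that, with probability $1-\delta$, the result is within $\mathrm L_1$ distance $\varepsilon$ of the target.

The main difficulty in such a theorem lies in the second stage. A string may traverse a loop any number of times, and a small error on that loop is incurred at every traversal. In compensation, a heavily used loop is also heavily sampled. A proof has to balance these two effects with no bound on the length.

In this paper we obtain the balance from an identity. Under the relative frequency estimate $\hat P$ of a PDFA $P$, the expected number of visits to a state equals the average number of visits in the sample. Hence $\mathrm{KL}(\hat P\|P)$ weights the error at each state by exactly the amount of data collected there. What remains is a deviation bound for coin tosses.

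Section 2 gives definitions and compares our results with earlier work. Section 3 contains the algorithm and the entire proof of the main theorem. Section 4 supplies concrete sketches and tests, and Section 5 concludes. Appendix A shows that the original algorithm has to be corrected.

## 2 Results and Related Work

### 2.1 Notation

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string, and fix $0<\varepsilon,\delta<1$. The notation $\widetilde O$ hides logarithmic factors. For distributions on $\Sigma^\star$ we write

$$\mathrm L_1(P,P')=\sum_x|P(x)-P'(x)|,\qquad \mathrm{KL}(P\|P')=\sum_xP(x)\ln\frac{P(x)}{P'(x)}.$$

The distances $\mathrm L_\infty$ and $\mathrm L_\infty^{\mathrm p}$ are the suprema of $|P(A)-P'(A)|$ over singletons $A=\{x\}$ and over prefix sets $A=x\Sigma^\star$, respectively. We set $0\ln 0=0$ and $0^0=1$.

The main proof uses two textbook inequalities.

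- *Pinsker's inequality:* $\mathrm L_1(P,P')^2\le 2\,\mathrm{KL}(P\|P')$.
- *Ville's inequality:* a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P[\exists j: Z_j\ge z]\le 1/z$ for all $z>0$.

### 2.2 PDFA

A PDFA has a finite set of states, an initial state $q_0$ and a partial transition function $\tau$. Each state $q$ carries a distribution $p(q,\cdot)$ on $\Sigma\cup\{\xi\}$, which vanishes on the symbols $\sigma\in\Sigma$ for which $\tau(q,\sigma)$ is undefined. A run at $q$ draws $\sigma$ from $p(q,\cdot)$. It stops if $\sigma=\xi$, and otherwise emits $\sigma$ and moves to $\tau(q,\sigma)$.

Runs from every state are required to stop almost surely. Each state therefore defines a distribution on $\Sigma^\star$, and we identify the PDFA with the distribution of $q_0$. The *distinguishability* is the least distance between the distributions of two different states. It may be measured in either $\mathrm L_\infty$ or $\mathrm L^{\mathrm p}_\infty$.

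### 2.3 Related Work

PAC analyses of state merging go back to Ron et al (1998) and Clark and Thollard (2004). Palmer and Goldberg (2007) showed that in $\mathrm L_1$ the sample size can be independent of the expected length. They bound the error of each estimate in terms of how often a typical string uses the transition, and then control the accumulation of these errors along a random path. BCG invoke this analysis, in the form given by Palmer (2008), and it is the closest predecessor of ours. More recently, Baumgartner and Verwer (2026) gave a PAC analysis of a different streaming learner, which can undo its merges. General bounds for maximum likelihood (see Foster et al, 2024) involve covering numbers, which here would have to be controlled for strings of unbounded length.

Our ingredients are known. That relative frequencies define a proper distribution which reproduces the observed counts is familiar from probabilistic grammars (Chi and Geman, 1998; Chi, 1999; Corazza and Satta, 2006). Carrasco (1997) expresses the divergence between PDFA as a sum over transitions. Drawing the symbols of each state in advance is a classical device for Markov chains (Billingsley, 1961), and we handle random sample sizes by peeling, as in Garivier and Cappé (2011). Our halting rule resembles the simulation of equivalence queries by sampling (Angluin, 1987). The union bound in Lemma 3.3 and the use of sketches are taken from BCG.

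### 2.4 Our Contributions

The first contribution is to combine these ingredients into a proof that needs no analysis of error accumulation along paths. It also needs no smoothing and no division of states into significant and insignificant ones. Lemmas 3.5 and 3.6 replace the whole estimation analysis cited by BCG, and give a better bound.

The second is a correction. BCG permanently discard a candidate state when few strings reach it. A later merge, however, can send most of the probability through the discarded transition. Proposition A.1 shows that their Theorem 4.2 is false as printed for this reason. We keep all candidates and halt once they are rarely reached as a group. With this change, Theorem 3.2 gives their conclusion for every sketch and test that they allow.

We also recover their guarantees on memory, time and stream length (Theorem 3.1 and Corollary 4.2). For these, but not for the main theorem, we let the test wait for a full sample before answering. Parameter search and change detection are not considered here.

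## 3 State-merging in Data Streams

The learner receives $\Sigma,\varepsilon,\delta$, a bound $n'$ on the number of states and a bound $\mu'$ on the distinguishability. It maintains a graph of *safe* and *candidate* states. A safe state has one outgoing transition per symbol. A candidate has one incoming transition and no outgoing ones.

Every state holds a sketch, and its *size* is the number of insertions made into that sketch. A procedure `Test` takes two sketches, $\mu'$ and a confidence parameter, and answers `equal`, `distinct` or `unknown`. Put

$$\delta'=\frac{\delta}{2|\Sigma|n'(n'+2)},\qquad \delta_i=\frac{6\delta'}{\pi^2i^2},\qquad b=\lceil 8/\varepsilon\rceil,\qquad h_0^*=\lceil\ln(16/\delta)\rceil .$$

**Algorithm 1.** Start with one safe state $q_\lambda$ and its $|\Sigma|$ candidates. For $t=1,2,\dots$ do the following.

1. Follow the string $x_t$ from $q_\lambda$ as far as the transitions allow. At each state visited, insert the unread suffix into the sketch.
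2. Whenever an insertion brings a candidate $q$ to size $128\cdot2^{i-1}$, for some $i\ge1$, run a round of tests. Call `Test` with parameter $\delta_i$ on $q$ and each safe state not yet found distinct from $q$.
   - On an answer `equal`, *merge*: redirect the transition entering $q$ to that safe state and delete $q$.
   - If $q$ has been found distinct from all safe states, *promote*: make $q$ safe and give it $|\Sigma|$ new candidates.
3. Let $h_t$ count the strings among $x_1,\dots,x_t$ that reached a candidate. Halt if there are no candidates, if there are more than $n'$ safe states, or if $t=b(h_t+h_0^*)$.

The output $H$ consists of the safe states and the transitions between them, and $|H|$ denotes its number of states.

This is the algorithm of BCG with their insignificance tests replaced by the last halting condition. (Their pseudocode advances $i$ after each `unknown`, and we advance it once per round. Theorem 3.2 and Proposition A.1 hold under either convention.)

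BCG leave the choice of estimator open, and we use plain counting. Read $m$ further strings and cut each to its longest prefix readable in $H$. Let $c(q,\sigma)$ be the total number of times these prefixes emit $\sigma$ at $q$, where the end of a prefix counts as an emission of $\xi$. Put $c(q)=\sum_\sigma c(q,\sigma)$. The hypothesis $\hat D_H$ has graph $H$ and probabilities

$$\hat p(q,\sigma)=c(q,\sigma)/c(q),$$

with $\hat p(q,\xi)=1$ if $c(q)=0$. This stage uses $k=|H|(|\Sigma|+1)$ counters and linear time per string.

### 3.1 Analysis

Two observations hold for any stream. A string causes at most one promotion, so at most $(n'+1)|\Sigma|$ candidates are ever created. Also, the integer $t-b(h_t+h_0^*)$ starts negative and rises by at most one per string. Therefore, throughout the run,

$$t\le b(h_t+h_0^*).\tag{1}$$

When the stream comes from a PDFA, we give $q_\lambda$ the *label* $q_0$. A candidate created as the $\sigma$-successor of a state labelled $q$ gets the label $\tau(q,\sigma)$, if this is defined. An answer is *wrong* if it is `equal` for different labels or `distinct` for equal labels.

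We need only the following consequences of items 4 and 6 in Assumption 1 of BCG.

**Assumption 1.**

(a) There is an $N$ such that `Test` never answers `unknown` when both sizes are at least $N$.

(b) For all $i,j,j'$, the probability that the first wrong answer of the run comes from a call with parameter $\delta_i$ on the $j$th candidate and the $j'$th safe state is at most $\delta_i$.

We call a test *patient* if it answers `unknown` exactly when one of the two sizes is below $N$. Any test allowed by BCG can be made patient by withholding its early answers. Our first result bounds the resources used, and plays no role in the proof of the main theorem.

**Theorem 3.1.** *With a patient test, Algorithm 1 has the following properties on every stream.*

1. *It stores $O(n'|\Sigma|)$ sketches.*
2. *It reads $O((n'|\Sigma|N+\log(1/\delta))/\varepsilon)$ strings.*
3. *A string $x$ causes at most $|x|+1$ insertions, and the first $t$ strings cause $O(n'^2|\Sigma|\log t)$ calls to* `Test`.
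4. *No merge occurs before the $N$th string.*

*Proof.* A string reaches a given candidate at most once. Together with the bound on the number of candidates and the doubling schedule, this gives items 1, 3 and 4.

The size of $q_\lambda$ is at least that of any candidate, and every other safe state had size at least $N$ when promoted. So a candidate is merged or promoted in its first round with size at least $N$. Hence $h_t\le(n'+1)|\Sigma|\max\{128,2N\}$, and (1) gives item 2. ∎

The main theorem does not require patience.

**Theorem 3.2.** *Let the stream be i.i.d. from a PDFA $D$ with $n\le n'$ states and distinguishability $\mu\ge\mu'$, and let Assumption 1 hold. Then Algorithm 1 halts almost surely. Estimate $\hat D_H$ from*

$$m=\Big\lceil \frac{Ck}{\varepsilon^2}\ln\frac{k}{\varepsilon\delta}\Big\rceil$$

*further strings, where $k=|H|(|\Sigma|+1)$ and $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$ we have $|H|\le n$, so that $m=\widetilde O(n|\Sigma|/\varepsilon^2)$, and $\mathrm L_1(D,\hat D_H)\le\varepsilon$.*

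The proof consists of two lemmas about the graph and two about the probabilities.

**Lemma 3.3.** *The algorithm halts almost surely. With probability at least $1-\delta/2$ no answer is wrong, and then the labels identify $H$ with a subgraph of the target.*

*Proof.* Almost surely, every prefix that occurs in the stream occurs infinitely often. Suppose that the run on such a stream is infinite. The graph is eventually constant, and by (1) one of its candidates has size tending to infinity. So does each safe state, because a prefix that once led to it continues to do so. By Assumption 1(a) that candidate is eventually merged or promoted, a contradiction.

Until the first wrong answer, promotions keep the labels of safe states distinct and merges agree with $\tau$. Up to that point there are thus at most $n$ safe states, and at most $n|\Sigma|$ candidates have been created. By Assumption 1(b), a wrong answer occurs with probability at most $n^2|\Sigma|\sum_i\delta_i=n^2|\Sigma|\delta'\le\delta/2$. ∎

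Let $\ell(H)$ be the probability that a string drawn from $D$ cannot be read to its end in $H$.

**Lemma 3.4.** *The probability that the algorithm halts with $t=b(h_t+h_0^*)$ and $\ell(H)>\varepsilon/4$ is at most $\delta/4$.*

*Proof.* Let $\ell_t$ be the value of $\ell$ for the safe part of the graph after $t$ strings. This part only grows, so $\ell_t$ is nonincreasing. Given the past, $x_{t+1}$ reaches a candidate with probability $\ell_t$.

Put $Y_t=2^{-h_t}\mathbf 1\{\ell_t>\varepsilon/4\}$, and $Y_t=0$ at times after the halting time. Then

$$\mathbb E[Y_{t+1}\mid x_1,\dots,x_t]\le(1-\ell_t/2)Y_t\le(1-\varepsilon/8)Y_t,$$

so $\mathbb E[Y_t]\le e^{-\varepsilon t/8}\le e^{-t/b}$. The event in the statement implies that $Y_{b(h+h_0^*)}=2^{-h}$ for some $h\ge0$. By Markov's inequality, its probability is at most

$$\sum_{h\ge0}2^he^{-h-h_0^*}<4e^{-h_0^*}\le\delta/4.\qquad∎$$

For the next two lemmas, let $P$ be any PDFA, with probabilities $p(q,\sigma)$. Define the counts $c$ and estimates $\hat p$ as above from $m$ independent strings drawn from $P$. Let $\hat P$ be the automaton with the graph of $P$ and probabilities $\hat p$. For $u\ge0$ and $p>0$ write

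$$d(u,p)=u\ln(u/p)-u+p.$$

**Lemma 3.5.** *$\hat P$ is a PDFA, and*

$$\mathrm{KL}(\hat P\|P)=\frac1m\sum_{(q,\sigma):\,p(q,\sigma)>0}c(q)\,d\big(\hat p(q,\sigma),p(q,\sigma)\big).$$

*Proof.* States with $c(q)=0$ stop at once and are never reached under $\hat P$, so we omit them. Let $M(q,q')$ be the probability that $\hat P$ moves from $q$ to $q'$ in one step. From each state, the remainder of a sample string gives a path of positive probability to a stop. Hence $M^j\to0$ and $\hat P$ is a PDFA.

Regard $c=(c(q))_q$ as a row vector, and let $v$ be the indicator vector of the initial state. Every visit in the sample either starts a string or follows a transition, so $c=mv+cM$. Iterating gives

$$c/m=\sum_{j\ge0}vM^j.$$

The right side lists the expected numbers of visits under $\hat P$. Thus a run of $\hat P$ emits $\sigma$ at $q$ exactly $c(q)\hat p(q,\sigma)/m$ times in expectation.

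Now $\ln(\hat P(x)/P(x))$ is the sum of $\ln(\hat p/p)$ over the emissions in the run of $x$. Taking expectations under $\hat P$,

$$\mathrm{KL}(\hat P\|P)=\frac1m\sum_qc(q)\sum_\sigma\hat p(q,\sigma)\ln\frac{\hat p(q,\sigma)}{p(q,\sigma)}.$$

The additional terms $p-\hat p$ in $d$ sum to zero at each state. ∎

It remains to bound a single term of this sum. The count $c(q)$ may be arbitrarily large, but with high probability it is zero or lies in one of a few dyadic ranges.

**Lemma 3.6.** *Fix $(q,\sigma)$ with $p=p(q,\sigma)>0$. Let $0<\eta<1$ and $J=\lceil\log_2(m/\eta^2)\rceil$. Then*

$$\mathbb P\big[c(q)\,d(\hat p(q,\sigma),p)\ge2\ln(J/\eta)\big]\le4\eta.$$

*Proof.* Draw in advance an infinite i.i.d. sequence from $p(q,\cdot)$, and let successive visits to $q$ use its successive terms. Let $S_j$ count the occurrences of $\sigma$ among the first $j$ terms. Then $\hat p(q,\sigma)=S_j/j$ when $c(q)=j\ge1$.

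We first prove a maximal form of Chernoff's bound: for $a,s>0$,

$$\mathbb P[\exists j\ge a:\ d(S_j/j,p)\ge s]\le2e^{-as}.\tag{2}$$

The function $d(\cdot,p)$ is continuous, strictly convex and zero at $p$. So $d(u,p)=s$ has at most two solutions, and if $d(S_j/j,p)\ge s$ then one of them lies between $p$ and $S_j/j$. For that solution $u$,

$$Z_j:=(u/p)^{S_j}e^{-j(u-p)}\ge e^{j\,d(u,p)}=e^{js}.$$

For each fixed $u$, the variable $Z_j$ is a product of $j$ independent nonnegative factors of mean $(1+u-p)e^{-(u-p)}\le1$. Applying Ville's inequality to each solution gives (2).

Next we locate $c(q)$. Let $r>0$ be the probability that a run from $q$ never returns to $q$. If a string visits $q$, its number of visits is geometric: the mean is $1/r$ and each value has probability at most $r$. Considering the first string that visits $q$, we get $\mathbb P[0<c(q)<\eta/r]\le\eta$. Since $\mathbb E[c(q)]\le m/r$, we also get $\mathbb P[c(q)>m/(\eta r)]\le\eta$.

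The endpoints of $[\eta/r,\ m/(\eta r)]$ have ratio $m/\eta^2$, whatever $r$ is. So this interval is covered by $J$ intervals of the form $[a,2a]$. If the event in the statement occurs with $c(q)=j\in[a,2a]$, then $d(S_j/j,p)\ge\ln(J/\eta)/a$. By (2) this has probability at most $2\eta/J$ for each interval. The event cannot occur when $c(q)=0$, so its total probability is at most $\eta+\eta+2\eta$. ∎

*Proof of Theorem 3.2.* By Lemmas 3.3 and 3.4, with probability at least $1-3\delta/4$ the graph $H$ is a subgraph of the target and $\ell(H)\le\varepsilon/4$. Here we use that a subgraph has at most $n\le n'$ states, and that $\ell(H)=0$ when no candidates remain. Condition on such an $H$.

Cut a string drawn from $D$ to its longest prefix readable in $H$. The result is generated by a PDFA $P$ with graph $H$, obtained from the target by adding the probability of each missing transition to the stopping probability of its source state. Cutting changes the string with probability $\ell(H)$, so

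$$\mathrm L_1(D,P)\le2\ell(H)\le\varepsilon/2.$$

The $m$ cut strings are i.i.d. from $P$, and $\hat D_H=\hat P$. Apply Lemma 3.6 with $\eta=\delta/(16k)$ to each of the at most $k$ terms in Lemma 3.5. With probability at least $1-\delta/4$,

$$\mathrm{KL}(\hat P\|P)\le\frac{2k\ln(J/\eta)}m\le\frac{2k\ln(m/\eta^3)}m\le\frac{\varepsilon^2}8,$$

where the last step holds for $C$ large enough. Pinsker's inequality gives $\mathrm L_1(P,\hat P)\le\varepsilon/2$, and the triangle inequality finishes the proof. ∎

## 4 Sketching Distributions over Strings

Like the theorem of BCG, Theorem 3.2 takes the sketch and the test as given. For completeness we construct a pair satisfying Assumption 1. We work in their unit-cost model and use two published results.

- *Space-Saving* (Metwally et al, 2005). With $K$ counters and constant time per insertion, one can estimate the count of every item within $T/K$ after $T$ insertions. At most $K$ of the estimates are nonzero.
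- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). The empirical distribution function of $N$ i.i.d. real variables is uniformly within $z$ of the true one, except with probability at most $2e^{-2Nz^2}$.

Let $N$ be the least positive integer with $2e^{-N\mu'^2/128}\le\delta_N/4$. Then $1/\mu'^2\le N=\widetilde O(1/\mu'^2)$. A sketch counts all insertions towards its size, but records only the first $N$ strings.

For $\mathrm L_\infty$, the recorded strings are passed to Space-Saving with $\lceil16/\mu'\rceil$ counters.

For $\mathrm L^{\mathrm p}_\infty$ we are given, as in BCG, a tail constant $\kappa>0$. We require that from every state the length of the generated string is at least $y$ with probability at most $2e^{-\kappa y}$. Put $\Lambda=\lceil\kappa^{-1}\ln(8N/\delta_N)\rceil$, and pass all prefixes of the recorded strings to Space-Saving with $\lceil16\Lambda/\mu'\rceil$ counters.

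In both cases probabilities are estimated by dividing the estimated counts by $N$. The test is patient. Once both sizes reach $N$, it answers `equal` if all corresponding estimates differ by at most $\mu'/2$, and `distinct` otherwise.

**Lemma 4.1.** *This sketch and test satisfy Assumption 1.*

*Proof.* Part (a) is immediate. For (b), first consider a sketch that records $N$ i.i.d. strings from a target state. Singletons and prefix sets are intervals in the lexicographic order, which embeds in the real line because it is countable. By the Dvoretzky–Kiefer–Wolfowitz inequality with $z=\mu'/16$, all their empirical frequencies are accurate within $\mu'/8$, except with probability $\delta_N/4$.

In the prefix case, every recorded string has at most $\Lambda$ prefixes, except with probability $2Ne^{-\kappa\Lambda}\le\delta_N/4$. In both cases Space-Saving then adds an error of at most $\mu'/16$. So all estimates have error below $\mu'/4$, except with probability $\delta_N/2$. Two sketches this accurate yield the right answer.

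To justify independence, consider the ideal run in which every conclusive answer is replaced by the right one. It agrees with the real run up to the first wrong answer. The ideal run does not inspect the suffixes inserted into a candidate before merging or promoting it. Given the symbols inspected until then, those suffixes are therefore independent draws from the state labelling the candidate.

Since promotion requires size $N$, this covers the recorded strings of every state other than $q_\lambda$. That state records $x_1,\dots,x_N$, because no merge occurs earlier. Finally, a conclusive call has $i\le N$. A union bound over its two sketches bounds the probability in (b) by $\delta_N\le\delta_i$. ∎

Combining the lemma with Theorems 3.1 and 3.2 gives the guarantees in Corollaries 5.2 and 5.4 of BCG, with fewer examples.

**Corollary 4.2.** *PDFA with $n$ states and distinguishability $\mu$ can be PAC learned in one pass over*

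$$\widetilde O\Big(\frac{n|\Sigma|}{\varepsilon\mu^2}+\frac{n|\Sigma|}{\varepsilon^2}\Big)$$

*strings. For $\mathrm L_\infty$, the memory is $O(n|\Sigma|/\mu)$ and the amortized time per string $x$ is $O(|x|+1)$. For $\mathrm L_\infty^{\mathrm p}$, they are $\widetilde O(n|\Sigma|(1+1/\kappa)/\mu)$ and $O(|x|^2+1)$.*

## 5 Conclusions and Future Work

The proof rests on two facts. The probability of leaving the safe part of the graph never increases, so one counter suffices to decide when to halt. Relative frequencies reproduce the observed visit counts, so the estimation error splits into terms that can be bounded one at a time, regardless of string length.

Tests that answer early are covered by Theorem 3.2 but not by Theorem 3.1. It would be interesting to bound the stream length for them in terms of the actual distances between target states.

## A Technical Results

### A.1 A Counterexample for the Original Insignificance Rule

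The algorithm of BCG does not have the halting condition $t=b(h_t+h_0^*)$. It uses instead the quantities

$$\theta=\frac{3\varepsilon}{8n'|\Sigma|},\qquad \beta_0=\frac{64n'|\Sigma|}{\varepsilon}\ln\frac2{\delta'}.$$

The *age* of a candidate is the number of strings read since its creation. A candidate is examined when its age reaches $\beta_0$, and periodically afterwards. It is discarded for good if its size is below $\theta$ times its age.

Their Lemma 4.4 treats the probability of reaching a candidate as the probability of using the corresponding transition of the target. The former can be much smaller while other routes to that transition are still waiting to be merged.

**Proposition A.1.** *Let $\varepsilon=\delta=1/4$ and $n'=2$. There are a two-state target $D$, a valid bound $\mu'$ and a test satisfying Assumption 1 with the following property. With probability above $1/2$, the algorithm of BCG returns a graph on which every PDFA is at $\mathrm L_1$ distance at least $1/2$ from $D$.*

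*Proof.* Let $s=|\Sigma|$ be large and fix $a\in\Sigma$. The target has two states.

- State $q_0$ emits $a$ with probability $1/32$, and otherwise a uniformly chosen different symbol. It always moves to $q_1$.
- State $q_1$ stops with probability $1/2$. Otherwise it emits a uniformly chosen symbol and stays at $q_1$.

The empty string and the prefix $a$ show that the distinguishability is at least $1/64$ in both distances. Take $\mu'=s^{-1/4}$ and the test of Section 4, so that $\sqrt s\le N=\widetilde O(\sqrt s)$. Discarding depends only on sizes and ages, so Lemma 4.1 and the union bound of Lemma 3.3 still apply. Thus no answer is wrong with probability at least $7/8$.

Here $\theta=3/(64s)$ and $\beta_0=512s\ln(128s)$. Put $T=s+\lceil\beta_0\rceil$. With probability $1-o(1)$ as $s\to\infty$, all of the following hold.

1. At least $2N$ of the first $s$ strings begin with $a$.
2. For each $\sigma\ne a$, fewer than $N$ of the first $T$ strings begin with $\sigma$.
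3. For each $\sigma$, fewer than $\theta\beta_0=24\ln(128s)$ of the first $T$ strings begin with $a\sigma$.

Indeed, these counts are binomial with means $s/32$, $O(\log s)$ and $(8+o(1))\ln(128s)$, respectively. By Chernoff's bound, each of the $2s$ conditions fails with probability $o(1/s)$.

Suppose that they all hold and that no answer is wrong. By item 1, the $a$-successor $q_a$ of $q_\lambda$ is promoted by time $s<\beta_0$, before it is first examined. By item 2, no other successor of $q_\lambda$ is merged or promoted up to time $T$. Until then $q_a$ is entered only through the initial symbol $a$, and by item 3 its successors stay below size $\theta\beta_0<N$. All of them are therefore discarded at their first examination, which occurs by time $T$.

The remaining candidates have the same label as $q_a$, so none is promoted, and each is eventually merged into $q_a$ or discarded. The final graph has no path of length three, even if discarded candidates are kept as terminal states. But $D$ gives probability $1/4$ to strings of length at least three. Every PDFA on this graph is thus at $\mathrm L_1$ distance at least $1/2$ from $D$, and this outcome has probability at least $7/8-o(1)$. ∎
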